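# Differentially Private Metropolis–Hastings without Paying for Rejections

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) variants of the Metropolis–Hastings algorithm rely on noise in the acceptance test, and they spend privacy budget on every proposal. We show that neither is necessary. Run the ordinary algorithm until it has accepted $K$ moves, and release the accepted states with Bayesian bootstrap weights. The output is consistent for the exact posterior and satisfies pure DP. Its Rényi DP cost is proportional to $K$, however many proposals were rejected and whether or not the chain has converged.

We find the exact worst-case cost for every acceptance rule and every Rényi order. The best rule is the square root, for which an accepted move costs exactly as much as a single Barker test. To leading order in the sensitivity, no exact Markov chain moves more cheaply, and at equal privacy this rule dominates, in the sense of Peskun, every exact test that is charged per iteration. The privacy guarantee also extends to an exact minibatch sampler.

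## 1 Introduction

Differential privacy (Dwork et al., 2006) and its Rényi variant (Mironov, 2017) limit what the output of an analysis can reveal about one individual. For Markov chain Monte Carlo (MCMC), a useful guarantee has to hold even if the chain has not converged.

Three kinds of accept-reject sampler offer such a guarantee: i) samplers that treat part of the logistic noise in the Barker test as privacy noise (Heikkilä et al., 2019), ii) samplers that add Gaussian noise and correct for it with the penalty method (Yıldırım and Ermiş, 2019; Räisä et al., 2021), and iii) samplers that add noise to an exact minibatch test (Zhang and Zhang, 2023).

All three make each decision private and then compose, so the budget limits the number of *proposals*. A rejection costs as much as a move. This is most damaging in large discrete models, where gradient methods are unavailable and almost every proposal is rejected.

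In this paper we ask whether rejections need to be paid for at all, and what the smallest possible price of an accepted move is.

### 1.1 Our contribution

Let $S$ be the sensitivity of the log acceptance ratio and $\alpha$ the Rényi order. We show that randomly reweighting the output of ordinary Metropolis–Hastings (M-H) makes it private, at a cost of at most $\alpha S^2/2$ per accepted move and nothing per rejection. The square-root rule lowers the cost to at most $\alpha S^2/8$ (Theorem 1 and Corollary 1).

We then prove three optimality results. Our bound is the exact worst case for every rule (Theorem 2). The constant $1/8$ cannot be improved by any exact Markov chain, reversible or not (Theorem 3). At equal privacy, and up to a factor $1+S^2/16$, the square-root sampler makes every transition at least as often as any test that is charged per iteration (Theorem 4).

Finally, we treat subsampling (Theorem 5). With the parameters used by Heikkilä et al. (2019), the budget for one of their iterations pays for more than 390 accepted moves.

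## 2 Background

### 2.1 Differential privacy

Datasets $\mathbf x,\mathbf x'$ of size $N$ are *adjacent* if they differ in one record. Throughout, $\alpha>1$ and $\beta=\alpha-1$. The Rényi divergence is $D_\alpha(P\|Q)=\beta^{-1}\log\mathbb E_P[(dP/dQ)^\beta]$.

**Definition 1.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-DP* if $\Pr(\mathcal M(\mathbf x)\in I)\le e^\epsilon\Pr(\mathcal M(\mathbf x')\in I)+\delta$ for all adjacent datasets and all events $I$. It is *$(\alpha,\epsilon)$-RDP* if $D_\alpha(\mathcal M(\mathbf x)\|\mathcal M(\mathbf x'))\le\epsilon$ for all adjacent datasets.

Our unit of cost is a coin whose log-odds can shift by $R$.

**Definition 2.** Let $\rho_\alpha(R)$ be the largest Rényi divergence between two Bernoulli laws whose log-odds differ by $R$:

$$
\rho_\alpha(R)=\frac1\beta\log\max_{0\le p\le1}\,(1-p+pe^{-\beta R})(1-p+pe^{R})^{\beta}. \tag{1}
$$

Such a coin is a bounded-range mechanism (Durfee and Rogers, 2019), and

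$$
\rho_\alpha(R)\le\min\{R,\ \alpha R^2/8\}. \tag{2}
$$

The first bound is immediate. The second, due to Cesar and Rogers (2021), follows by applying Hoeffding's inequality $\log(1-p+pe^t)\le pt+t^2/8$ to both factors.

### 2.2 Acceptance rules

The target is the posterior $\pi(\theta)\propto p(\theta)\prod_ip(x_i|\theta)$ on a space $\Theta$, with a positive likelihood. We write $\pi(f)=\int f\,d\pi$. The proposal $q$ and the starting point $\theta_0$ do not depend on the data. The log acceptance ratio is

$$
\Delta_{\mathbf x}(\theta,\theta')=\Delta_0+\sum_{i=1}^Nr_i,\qquad
r_i=\log\frac{p(x_i|\theta')}{p(x_i|\theta)},\qquad
\Delta_0=\log\frac{p(\theta')q(\theta|\theta')}{p(\theta)q(\theta'|\theta)}.
$$

Proposals with $\Delta_0=-\infty$ are always rejected. For all other pairs that $q$ can propose, and all adjacent datasets, we assume

$$
|\Delta_{\mathbf x}(\theta,\theta')-\Delta_{\mathbf x'}(\theta,\theta')|\le S. \tag{3}
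$$

Either hypothesis of Heikkilä et al. (2019, Theorem 1), for example $|r_i|\le B$, gives (3) with $S=2B$. If (3) is enforced by clipping, our privacy bounds still hold, but the target changes.

**Definition 3.** A *rule* is a measurable function $h:\mathbb R\to(0,\infty)$ with $h(t)=e^th(-t)$. A *test* is a rule with $h\le1$.

Accepting with probability $h(\Delta)$ satisfies detailed balance for any test $h$. Examples are the M-H test $\min\{1,e^t\}$, the Barker test $1/(1+e^{-t})$, and the penalty test $\mathbb E\min\{1,e^{t+\sigma Z-\sigma^2/2}\}$ with $Z\sim\mathcal N(0,1)$. The *square-root rule* $e^{t/2}$ is a rule but not a test.

The Barker decision has log-odds $\Delta$, so its exact worst-case cost is $\rho_\alpha(S)$.

### 2.3 What the plain chain reveals

The M-H acceptance probability changes by at most a factor $e^S$ between adjacent datasets. No such bound holds for the rejection probability.

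Take two states and always propose the other one. If the posterior is uniform under $\mathbf x$, the chain never rejects. If its log-odds are $S$ under $\mathbf x'$, a rejection occurs before the $K$th move with probability at least $1-e^{-S\lfloor K/2\rfloor}$. The plain chain therefore reveals the dataset once $K\gg1/S$. After reweighting, the same chain will reveal almost nothing as long as $K\ll1/S^2$.

## 3 Privacy-preserving MCMC with free rejections

Section 3.1 gives the method and its guarantee, and Section 3.2 identifies the best rule. Section 3.3 contains two refinements, and Section 3.4 adds subsampling.

### 3.1 DP Metropolis–Hastings

**Algorithm 1.** Given an accept-reject sampler and an integer $K$:

1. Run the sampler from $\theta_0$ until it has accepted $K$ proposals $\theta_1,\dots,\theta_K$. Let $n_k$ be the number of proposals made from $\theta_k$.
2. Draw independent $\tau_k\sim\mathrm{Gamma}(n_k,1)$ for $0\le k<K$, and set $w_k=\tau_k/\sum_j\tau_j$.
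3. Release $\theta_1,\dots,\theta_K$ and $w_0,\dots,w_{K-1}$.

Step 2 is the Bayesian bootstrap (Rubin, 1981) applied to the iterations of the chain, with the repeats caused by rejections merged. The counts $n_k$ and the rejected proposals stay secret. We estimate $\pi(f)$ by $\hat f_K=\sum_{k<K}w_kf(\theta_k)$.

If $a(\theta,\theta')$ is the acceptance probability, define the *move kernel* $\Lambda(\theta,d\theta')=a(\theta,\theta')q(d\theta'|\theta)$ and its total mass $\lambda(\theta)$. Given $\theta_k$, the count $n_k$ is geometric with success probability $\lambda(\theta_k)$ and is independent of $\theta_{k+1}$. A geometric sum of exponential variables is exponential, so $(\tau_k,\theta_{k+1})$ has conditional law

$$
e^{-\lambda(\theta_k)\tau}\,d\tau\;\Lambda(\theta_k,d\theta'). \tag{4}
$$

This is the law of one step of a Markov jump process. It makes sense for any kernel with $0<\lambda<\infty$, which we assume from now on. We write $\mathcal M_K$ for the resulting release of states and normalised weights.

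In particular, every rule defines a sampler through $\Lambda=h(\Delta)q$. If $q$ has finite support, (4) can be sampled directly. Otherwise, take any bound $\bar h(\theta)\ge\sup_{\theta'}h(\Delta(\theta,\theta'))$, accept with probability $h(\Delta)/\bar h(\theta)$, and divide $\tau_k$ by $\bar h(\theta_k)$. The bound may be computed from the data without any privacy protection, because it does not affect (4).

We call $\Lambda$ *exact* if $\int\pi(d\theta)\Lambda(\theta,I)=\int_I\lambda\,d\pi$ for all $I$. Every rule gives an exact kernel. We have $\pi(\lambda)\le1$ for tests, and also for the square-root rule by the Cauchy–Schwarz inequality.

**Proposition 1.** *Suppose that $\Lambda$ is exact, $\pi(\lambda)<\infty$, and $(\theta_k)$ is Harris recurrent. Then $\hat f_K\to\pi(f)$ almost surely for every $\pi$-integrable $f$.*

*If also $\Theta$ is finite and $\Lambda$ comes from a rule $h$, then $\sqrt K(\hat f_K-\pi(f))$ is asymptotically normal with a variance $V_h(f)$. For a test,*

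$$
V_h(f)=\pi(\lambda)\,\big(v_h(f)+\operatorname{Var}_\pi f\big), \tag{5}
$$

*where $v_h(f)$ is the asymptotic variance per iteration of the unweighted chain.*

*Proof.* See Supplement A. ∎

For a test, $\pi(\lambda)$ is the acceptance rate. So (5) says that the weights add exactly one to the integrated autocorrelation time. In return they give the following guarantee.

**Theorem 1.** *Suppose that for all adjacent datasets $\Lambda_{\mathbf x'}(\theta,d\theta')=u(\theta,\theta')\Lambda_{\mathbf x}(\theta,d\theta')$ with $|\log u|\le\omega$. Then $\mathcal M_K$ is $(\alpha,K\rho_\alpha(2\omega))$-RDP for every $\alpha>1$. In particular, it is $(\alpha,K\alpha\omega^2/2)$-RDP and $(2K\omega,0)$-DP.*

*Proof.* Normalised weights are unaffected when one of the two processes is sped up by a constant. We compare the laws (4) after the best such change of speed, which depends on $\alpha$. See Supplement B. ∎

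The normalisation matters. Two exponential laws whose rates differ by a factor $e^\omega$ have infinite Rényi divergence in one direction once $\beta(e^\omega-1)\ge1$.

For a rule $h$, let

$$
\omega_h(S)=\sup_{|t-t'|\le S}|\log h(t)-\log h(t')|.
$$

If $h$ is nondecreasing and $t\le t'$, then $1\le h(t')/h(t)=e^{t'-t}h(-t')/h(-t)\le e^{t'-t}$. Hence $\omega_h(S)\le S$ for such rules.

**Corollary 1.** *Under (3), the release is $(\alpha,\epsilon)$-RDP with*

$$
\epsilon=K\rho_\alpha(2S)\le K\alpha S^2/2\qquad\text{for M-H and every other nondecreasing rule,}
$$

$$
\epsilon=K\rho_\alpha(S)\le K\alpha S^2/8\qquad\text{for the square-root rule.}
$$

No assumption on mixing or on the acceptance rate is involved.

### 3.2 The optimal rule

The bound of Theorem 1 is the exact worst case for every rule.

**Theorem 2.** *Fix a rule $h$, $S>0$, $K\ge1$ and $\alpha>1$. Over all finite models, proposals and adjacent datasets satisfying (3),*

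$$
\sup D_\alpha\big(\mathcal M_K(\mathbf x)\,\|\,\mathcal M_K(\mathbf x')\big)=K\rho_\alpha\big(2\omega_h(S)\big),
$$

*with $\rho_\alpha(\infty)=\infty$. The supremum is unchanged if the weights are withheld. Moreover:*

*(a) Every test has $\omega_h(S)\ge S$.*

*(b) Every rule has $\omega_h(S)\ge S/2$, with equality for all $S$ only if $h(t)\propto e^{t/2}$.*

*Proof.* The worst case is a walk on a binary tree. See Supplement C. ∎

By (a), no test has a smaller worst-case cost per move than M-H, whatever noise it adds. By (b), the square root is the optimal rule.

A sampler could also depend on the data in ways that no rule describes, and it could be nonreversible. The next theorem covers these cases, and it applies to each pair of posteriors separately.

**Theorem 3.** *Let $\Theta$ be finite, and let $\Lambda_{\mathbf x},\Lambda_{\mathbf x'}$ be any irreducible move kernels that are exact for the posteriors $\pi,\pi'$. Put $g=\log(\pi'/\pi)$ and $d(\theta,\theta')=g(\theta')-g(\theta)$. Let $F(\theta,\theta')\propto\pi(\theta)\Lambda_{\mathbf x}(\theta,\theta')$ be the stationary law of a move. Then*

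$$
\lim_{K\to\infty}\frac1K\,\mathrm{KL}\big(\mathcal M_K(\mathbf x)\,\|\,\mathcal M_K(\mathbf x')\big)\ \ge\ \mathbb E_F\log\cosh(d/2).
$$

*For the square-root rule the limit equals $\log\mathbb E_F\cosh(d/2)$. Under (3), this is at most $\cosh(S/2)$ times the lower bound.*

*Proof.* See Supplement D. ∎

Any irreducible discrete-time chain with the correct stationary law is included, by taking $\Lambda$ to be the off-diagonal part of its transition matrix. Its unweighted path reveals at least as much as $\mathcal M_K$.

If every move has $|d|=S$, the lower bound is $\log\cosh(S/2)=S^2/8-O(S^4)$. This happens for single-bit flips when $g$ is $S$ times the parity of the state, up to a constant. Letting $\alpha\downarrow1$ shows that no exact chain with these moves can improve the constant $1/8$ in Corollary 1.

Cheap moves are useful only if they lead to accurate estimates. Our next result is a version of the ordering of Peskun (1973) at equal privacy cost.

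**Theorem 4.** *Let $h$ be a test whose decision is $(\alpha,\alpha\varrho)$-RDP for all $\alpha>1$ whenever $\Delta$ changes by at most $S$. Then*

$$
h(t)\le\frac{8\varrho}{S^2}\Big(1+\frac{S^2}{16}\Big)e^{t/2}\qquad\text{for all }t. \tag{6}
$$

*Consequently, for every finite model, irreducible proposal and function $f$, the variance $V_{\rm sq}$ of the square-root rule satisfies*

$$
\frac{S^2}{8}\,V_{\rm sq}(f)\le H\Big(1+\frac{S^2}{16}\Big)\varrho\,\big(v_h(f)+\operatorname{Var}_\pi f\big), \tag{7}
$$

*where $H=\sum_{\theta,\theta'}\sqrt{\pi(\theta)q(\theta'|\theta)\,\pi(\theta')q(\theta|\theta')}\le1$.*

*Proof.* Privacy limits how fast $\sqrt h$ can change, while detailed balance forces it to change. See Supplement E. ∎

Each side of (7) multiplies a privacy cost per step by a variance per step. It therefore compares Monte Carlo errors at the same total budget.

### 3.3 Two refinements

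Heikkilä et al. (2019) obtain (3) for Lipschitz log-likelihoods by bounding the length of the proposals. We can instead charge each accepted move by its own length.

**Proposition 2.** *In Theorem 1, suppose that $|\log u(\theta,\theta')|\le\omega(\theta,\theta')\le\bar\omega$ for a known function $\omega$. Stop as soon as $\sum_k\omega(\theta_k,\theta_{k+1})^2\ge Q$, or after any fixed maximum number of moves. For $\alpha\bar\omega<1$, the release is $(\alpha,\epsilon)$-RDP with*

$$
\epsilon=\frac{\alpha(Q+\bar\omega^2)}{2(1-\alpha\bar\omega)}.
$$

*Proof.* See Supplement F. ∎

For M-H with $L$-Lipschitz log-likelihoods, $\omega(\theta,\theta')=2L\|\theta'-\theta\|$. The budget then limits the quadratic variation of the released path.

The square-root rule needs either a finite neighbourhood or a usable bound $\bar h$. When neither is available, we can approach its cost using only evaluations of $\Delta$. For $0<\kappa\le1$, consider the test

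$$
h_\kappa(t)=\min\{1,\ e^t,\ \kappa e^{t/2}\}\ \ge\ \kappa\min\{1,e^t\}.
$$

Put $\nu=12\kappa^2$. At each iteration, with probability $\nu/(1+\nu)$, record a *null move* from $\theta$ to itself and count it towards $K$. Otherwise propose from $q$ and apply $h_\kappa$. This sampler is exact.

**Proposition 3.** *Under (3), and for $\alpha S\le1/2$, the release of this sampler is $(\alpha,\epsilon)$-RDP with*

$$
\epsilon=\frac{K\alpha S^2}{8(1-\alpha S/2)}.
$$

*Proof.* See Supplement F. ∎

If M-H has stationary acceptance rate $a$, there are at most $12\kappa/a$ null moves per real move in the long run. Decreasing $\kappa$ makes this waste negligible, at the price of more computation. There is no conflict with Theorem 2(a), because in the worst case a substantial share of the $K$ moves are null.

### 3.4 DP subsampled Metropolis–Hastings

Theorem 1 depends only on the acceptance probability, so it also applies when decisions are made from minibatches. We use the TunaMH test of Zhang et al. (2020), without modification.

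Assume $|r_i|\le B$, choose $b>NB/2$, and put $m=b/N$. Draw independent counts $z_i\sim\mathrm{Poisson}(m-r_i/2)$, and accept with probability

$$
\min\Big\{1,\ e^{\Delta_0}\prod_i\Big(\frac{m+r_i/2}{m-r_i/2}\Big)^{z_i}\Big\}. \tag{8}
$$

The counts can be generated by thinning a Poisson number of uniformly chosen records. This reads $b+NB/2$ records on average.

**Theorem 5.** *With the test (8), Algorithm 1 has an exact move kernel. It is $(\alpha,\epsilon)$-RDP for every $\alpha>1$, with*

$$
\epsilon=\frac{2K\alpha B^2}{\big(1-NB/(2b)\big)^2}.
$$

*Proof.* We bound the derivative of the log acceptance probability with respect to each $r_i$. See Supplement G. ∎

When $b\gg NB$, this is essentially the full-data M-H bound of Corollary 1. The proof uses no amplification theorem.

## 4 Examples

The numbers in this section are evaluations of the bounds, not simulation results.

**Arbitrary finite targets.** For a particular test, the proof of (7) works with $c_h=\sup_th(t)e^{-t/2}$ in place of the constant in (6). It shows that $\varrho(v_h+\operatorname{Var}_\pi f)$ exceeds $(S^2/8)V_{\rm sq}$ by a factor of at least $8\varrho/(S^2c_hH)$. We call this factor the gain.

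| Method charged per iteration | $\varrho$ | $c_h$ | Gain |
|---|---|---|---|
| Heikkilä et al. (2019), Gaussian variance 2 | $S^2/4$ | $1/2$ | $4/H$ |
| Penalty test, any $\sigma$ | $S^2/(2\sigma^2)$ | $2\Phi(-\sigma/2)$ | $>3/H$ |
| Barker test with the bound (2) | $S^2/8$ | $1/2$ | $2/H$ |

The first row treats their approximate test as the exact Barker test. In the second row, $h(t)e^{-t/2}=e^{-\sigma^2/8}\,\mathbb Ee^{-|t+\sigma Z|/2}$ is largest at $t=0$, and $\max_\sigma2\sigma^2\Phi(-\sigma/2)\approx1.326$.

**Variable selection.** Let $\Theta$ consist of the subsets of $J$ covariates of size at most $s$, and propose to flip one uniformly chosen covariate. In stationarity, additions and deletions are equally frequent, and a deletion is proposed with probability at most $s/J$. The acceptance rate is therefore at most $2s/J$ for every dataset.

Here the Barker chain is a random-scan Gibbs sampler, so $v_{\rm B}(f)\ge\operatorname{Var}_\pi f$. Peskun's ordering gives $v_{\rm MH}(f)\le v_{\rm B}(f)$. By (5),

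$$
\frac{S^2}{2}\,V_{\rm MH}(f)\le\frac{16s}{J}\cdot\frac{S^2}{8}\,v_{\rm B}(f).
$$

For $J=10^6$ and $s=20$, reweighted M-H has an asymptotic variance at least 3125 times smaller than the Barker chain charged by (2), at the same budget and for every $f$.

**Subsampling.** Heikkilä et al. (2019) use $N=10^6$, $b=1000$ and, after tempering, $B=\sqrt b/N$. Their Theorem 2 has $\epsilon(2)\ge\frac12\log2$. Hence, for each of their admissible orders $\alpha<200$, their Corollary 2 charges at least

$$
\frac1\beta\log\Big(1+2(\sqrt2-1)\,\alpha\beta\,\frac{b^2}{N^2}\Big)\ge8.1\cdot10^{-7}\,\alpha
$$

per iteration. Theorem 5 charges less than $2.07\cdot10^{-9}\,\alpha$ per accepted move and reads about 1016 records per iteration. The ratio exceeds 390 before any saving on rejections is counted.

## 5 Related work

The setting and the sensitivity assumption come from Heikkilä et al. (2019). Yıldırım and Ermiş (2019) obtain an exact private chain from the penalty method, Räisä et al. (2021) extend this approach to Hamiltonian Monte Carlo, and Zhang and Zhang (2023) combine it with TunaMH. Their guarantees all grow with the number of proposals. The bound on the ratio of M-H acceptance probabilities appears in Foulds et al. (2016) and in Zhang and Zhang (2023). Section 2.3 shows why that bound is not sufficient on its own. Bertazzi et al. (2025) relate the privacy of a chain to that of its target and analyse Langevin algorithms.

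Paying only for certain outcomes is the idea behind the sparse vector technique (Dwork and Roth, 2014). The closest general result is the target-charging technique of Cohen and Lyu (2023). It requires each decision to be private, so it applies to the Barker test but not to M-H. Applied to the Barker test, it charges each acceptance as roughly $1+e^S$ calls to an $S$-DP mechanism and adds a failure probability. For small $S$, this is about eight times the cost of a square-root move.

Liu and Talwar (2019) and Papernot and Steinke (2022) use a random, secret number of repetitions in private selection. Awan and Rao (2023) study what the running time of a rejection sampler reveals. The stopping argument in Proposition 2 follows the Rényi filters of Feldman and Zrnic (2021).

The samplers themselves are known. Rejection-free simulation goes back at least to Bortz et al. (1975), and Douc and Robert (2011) study M-H as a weighted sequence of accepted states. The square-root rule is one of the locally balanced rules of Zanella (2020), which Power and Goldman (2019) use in continuous time. The proof of Theorem 3 uses the variational method of Donsker and Varadhan (1975), in whose theory the square-root change of rates also arises. To our knowledge, the privacy of the normalised weighted chain and the optimality results above are new.

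## 6 Discussion

Once rejections are free, a low acceptance rate costs computation but no privacy. For a given $S$, proposals should therefore be tuned for accuracy per accepted move. Theorem 3 limits what else can be gained: a fixed budget buys on the order of $1/S^2$ moves of full sensitivity, so tempering or short steps are still needed.

The number of iterations, and hence the running time, must be kept secret. Its expectation can be bounded by adding null moves, which have $u=1$ and are covered by Theorem 1.

Our privacy upper bounds hold on general state spaces, whereas Theorem 3 and the variance comparisons are proved for finite ones. Theorem 2 determines the worst-case Rényi curve. The exact worst-case $(\epsilon,\delta)$ curve remains open.

# Supplement

## A Useful results and proof of Proposition 1

We use three standard facts.

1. Rényi divergence does not increase under post-processing. It is at least the KL divergence, and it tends to $\log\operatorname{ess\,sup}dP/dQ$ as $\alpha\to\infty$ (van Erven and Harremoës, 2014).
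2. Averages of an integrable function along a positive Harris recurrent chain converge almost surely to its stationary mean (Meyn and Tweedie, 2009, Chapter 17).
3. An irreducible $\pi$-reversible chain $P$ on a finite set satisfies a central limit theorem with variance $2\|f\|_P^2-\operatorname{Var}_\pi f$ (Kipnis and Varadhan, 1986). Here, with $\bar f=f-\pi(f)$,

$$
\|f\|_P^2=\sup_\psi\Big\{2\pi(\bar f\psi)-\frac12\sum_{\theta,\theta'}\pi(\theta)P(\theta,\theta')\big(\psi(\theta')-\psi(\theta)\big)^2\Big\}. \tag{9}
$$

For a rule $h$, write $\|f\|_h^2$ for (9) with $\Lambda=h(\Delta)q$ in place of $P$. Diagonal terms do not contribute, so a test satisfies $v_h(f)+\operatorname{Var}_\pi f=2\|f\|_h^2$.

*Proof of Proposition 1.* By exactness, $(\theta_k)$ has stationary law $\tilde\pi=\lambda\pi/\pi(\lambda)$. By (4), $\tau_k=E_k/\lambda(\theta_k)$, where the $E_k$ are independent standard exponentials, independent of the states. Fact 2 applied to the chain $(\theta_k,E_k)$ gives

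$$
\frac1K\sum_{k<K}\tau_kf(\theta_k)\to\frac{\pi(f)}{\pi(\lambda)}.
$$

Dividing by the same limit for $f=1$ proves consistency.

For the second part, put $\phi=\bar f/\lambda$, so that $\tilde\pi(\phi)=0$. Split the centred sum as

$$
K^{-1/2}\sum_k\tau_k\bar f(\theta_k)=K^{-1/2}\sum_k\phi(\theta_k)+K^{-1/2}\sum_k(E_k-1)\phi(\theta_k).
$$

Fact 3 for the $\tilde\pi$-reversible chain $\Lambda/\lambda$ shows that the first term is asymptotically normal with variance $2\|f\|_h^2/\pi(\lambda)-\tilde\pi(\phi^2)$. Given the states, the second term is almost surely asymptotically normal with variance $\tilde\pi(\phi^2)$, by Lindeberg's theorem. The two terms are thus independent in the limit. Dividing by $K^{-1}\sum_k\tau_k\to1/\pi(\lambda)$ gives

$$
V_h(f)=2\pi(\lambda)\|f\|_h^2, \tag{10}
$$

which implies (5). ∎

## B Proof of main text's Theorem 1

Let $\Lambda'=u\Lambda$, with $\log u$ bounded. By (4), the log-likelihood ratio of step $k$ under $\Lambda$ against $\Lambda'$ is

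$$
\ell_k=-\log u(\theta_k,\theta_{k+1})+\big(\lambda'(\theta_k)-\lambda(\theta_k)\big)\tau_k.
$$

**Lemma 1.** *Let $\chi(\theta,\theta')$ be a bounded function such that, for every $\theta$,*

$$
\int\big[u^{-\beta}e^{-\beta\chi}-(\alpha-\beta u)\big]\,\Lambda(\theta,d\theta')\le0. \tag{11}
$$

*Then $\exp\big(\beta\sum_{k<n}[\ell_k-\chi(\theta_k,\theta_{k+1})]\big)$ is a supermartingale in $n$ under $\Lambda$.*

*Proof.* Given $\theta_k=\theta$, the next factor has expectation

$$
\int u^{-\beta}e^{-\beta\chi}\,\Lambda(\theta,d\theta')\cdot\int_0^\infty e^{-(\alpha\lambda(\theta)-\beta\lambda'(\theta))\tau}\,d\tau.
$$

The first integral is positive, and by (11) it is at most $\alpha\lambda(\theta)-\beta\lambda'(\theta)$. So the second integral converges, and the product is at most one. ∎

Define $G(v)=v^\beta(\alpha-\beta v)$. The integrand in (11) is nonpositive wherever $G(u)\ge e^{-\beta\chi}$. Since $G'(v)=\alpha\beta v^{\beta-1}(1-v)$, the function $G$ increases from zero on $(0,1]$ and decreases on $[1,\infty)$.

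*Proof of Theorem 1.* We may assume $R=2\omega>0$. Put

$$
v_0=\frac\alpha\beta\cdot\frac{e^{\beta R}-1}{e^{\alpha R}-1},\qquad v_1=e^Rv_0.
$$

Substitution shows that $G(v_0)=G(v_1)$. Call this value $G_*$. By the shape of $G$, we have $v_0<1<v_1$ and $G\ge G_*>0$ on $[v_0,v_1]$.

Choose $p\in(0,1)$ with $(1-p)v_0+pv_1=1$, so that $1/v_0=1-p+pe^R$. Since $v_i^{-\beta}=(\alpha-\beta v_i)/G_*$ and $\alpha-\beta=1$,

$$
\frac1{G_*}=(1-p)v_0^{-\beta}+pv_1^{-\beta}
=(1-p+pe^{-\beta R})(1-p+pe^R)^\beta\le e^{\beta\rho_\alpha(R)}.
$$

Now take $\Lambda=\Lambda_{\mathbf x}$ and $\Lambda'=v_0e^{\omega}\Lambda_{\mathbf x'}$. The density of $\Lambda'$ with respect to $\Lambda$ lies in $[v_0,v_1]$, so (11) holds with the constant $\chi=\rho_\alpha(R)$. By Lemma 1, the laws of $(\tau_k,\theta_{k+1})_{k<K}$ under $\Lambda$ and $\Lambda'$ have Rényi divergence at most $K\rho_\alpha(R)$.

Multiplying a move kernel by a constant preserves the law of the states and divides every $\tau_k$ by that constant. The normalised release under $\Lambda'$ therefore has exactly the law of $\mathcal M_K(\mathbf x')$. Post-processing proves the RDP bound. The remaining claims follow from (2) and the limit $\alpha\to\infty$. ∎

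## C Proof of main text's Theorem 2

The upper bound is Theorem 1. For the lower bound, fix $t,t'$ with $|t-t'|\le S$ and $v=\log(h(t')/h(t))>0$.

**The model.** Let $\Theta$ be the set of binary strings of length at most $K$, and let $\theta_0$ be the empty string. Put

$$
g(\theta)=(t'-t)\big(\#\text{ones in }\theta-\#\text{zeros in }\theta\big).
$$

There is one record, with values in $\{-1,0,1\}$ and likelihood $p(\pm1|\theta)=\gamma e^{\pm g(\theta)/2}$. Choose $\gamma>0$ so small that $p(0|\theta)\ge e^{-S/2}$ for all $\theta$. Between a string and a one-symbol extension, every log-likelihood then changes by at most $S/2$. Take $\mathbf x=(-1)$ and $\mathbf x'=(1)$, so that $\Delta_{\mathbf x'}-\Delta_{\mathbf x}=g(\theta')-g(\theta)$.

**The proposal and prior.** Fix $q_0,q_1>0$ with sum one, and $0<\zeta<1$. With probability $\zeta$, the proposal deletes the last symbol. Otherwise it appends the symbol $j$ with probability $q_j$. It always appends at the empty string and always deletes at length $K$. Thus (3) holds.

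The proposal graph is a tree, so the prior can be chosen to give $\Delta_{\mathbf x}$ any prescribed values on the appending moves. Let $\Delta_{\mathbf x}=t$ for appending a one and $\Delta_{\mathbf x}=t'$ for appending a zero. Under $\mathbf x'$ these two values are exchanged. Under either dataset, deletions have $\Delta\in\{-t,-t'\}$, so below length $K$ their rate is $O(\zeta)$.

**The divergence.** As $\zeta\to0$, the law of $\theta_K$ tends to that of $K$ independent bits. Their odds under $\mathbf x$ and $\mathbf x'$ are, respectively,

$$
\frac{q_1h(t)}{q_0h(t')}\qquad\text{and}\qquad\frac{q_1h(t')}{q_0h(t)}.
$$

The log-odds differ by $2v$, and varying $q_1$ gives the first law any success probability in $(0,1)$. Keeping only the strings of length $K$ in the sum that defines $D_\alpha$, we see that $\theta_K$ alone has worst-case divergence at least $K\rho_\alpha(2v)$.

By (1), $\rho_\alpha$ is continuous and tends to infinity with its argument. Letting $v\to\omega_h(S)$ proves the lower bound.

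**Parts (a) and (b).** For a test, $h(-nS)=e^{-nS}h(nS)\le e^{-nS}$. Hence

$$
n\,\omega_h(S)\ge\log h(0)-\log h(-nS)\ge nS+\log h(0),
$$

and letting $n\to\infty$ proves (a).

Every rule has $\log h(S/2)-\log h(-S/2)=S/2$, which gives the inequality in (b). If equality holds for all $S$, then $\log h$ is $\frac12$-Lipschitz. It increases by $t$ over every interval $[-t,t]$, so it is affine with slope $\frac12$. ∎

## D Proof of main text's Theorem 3

Write $\Lambda,\Lambda'$ for the two kernels. If $\Lambda'(\theta,\theta')=0<\Lambda(\theta,\theta')$ for some pair, the divergence is infinite for all large $K$. Assume there is no such pair.

In the product of the laws (4), substitute $\tau_k=tw_k$ and integrate over $t>0$, with Jacobian $t^{K-1}$. The release has density

$$
(K-1)!\;\frac{\prod_{k<K}\Lambda(\theta_k,\theta_{k+1})}{\big(\sum_{k<K}w_k\lambda(\theta_k)\big)^K}.
$$

Its log-likelihood ratio, divided by $K$, is therefore

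$$
\frac1K\sum_{k<K}\log\frac{\Lambda(\theta_k,\theta_{k+1})}{\Lambda'(\theta_k,\theta_{k+1})}
+\log\frac{\sum_kw_k\lambda'(\theta_k)}{\sum_kw_k\lambda(\theta_k)}.
$$

This is bounded uniformly in $K$. By the ergodic theorem, Proposition 1 and bounded convergence, its expectation tends to

$$
\mathbb E_F\log\frac\Lambda{\Lambda'}+\log\frac{\pi(\lambda')}{\pi(\lambda)}=\mathrm{KL}(F\|\tilde F),
\qquad
\tilde F(\theta,\theta')=\frac{\pi(\theta)\Lambda'(\theta,\theta')}{\pi(\lambda')}. \tag{12}
$$

Exactness of $\Lambda'$ gives

$$
\mathbb E_{\tilde F}\,e^{-d}
=\frac{\sum_{\theta,\theta'}\pi'(\theta)\Lambda'(\theta,\theta')e^{-g(\theta')}}{\pi(\lambda')}
=\frac{\sum_{\theta'}\pi'(\theta')\lambda'(\theta')e^{-g(\theta')}}{\pi(\lambda')}=1.
$$

So $\frac12(1+e^{-d})\tilde F$ is a probability distribution. The KL divergence from $F$ to this distribution is nonnegative, which means

$$
\mathrm{KL}(F\|\tilde F)\ge\mathbb E_F\log\frac{1+e^{-d}}2=\mathbb E_F\log\cosh(d/2)-\tfrac12\mathbb E_Fd.
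$$

Exactness of $\Lambda$ says that the two marginals of $F$ agree, so $\mathbb E_Fd=0$. This proves the lower bound.

For the square-root rule, $\Lambda'=e^{d/2}\Lambda$ and $F$ is symmetric. Thus (12) equals $\log\mathbb E_Fe^{d/2}=\log\mathbb E_F\cosh(d/2)$. Finally, $Y=\cosh(d/2)$ satisfies $1\le Y\le\cosh(S/2)$ under (3), and

$$
\log\mathbb EY\le\mathbb E(Y-1)\le\mathbb E(Y\log Y)\le\cosh(S/2)\,\mathbb E\log Y.\qquad∎
$$

## E Proof of main text's Theorem 4

Let $|t-t'|\le S$, and put $a=h(t)$ and $a'=h(t')$. Letting $\alpha\downarrow1$ shows that both KL divergences between the two decisions are at most $\varrho$. Add them and drop the nonnegative contribution of rejections to get

$$
2\varrho\ge(a-a')\log(a/a')\ge4(\sqrt a-\sqrt{a'})^2.
$$

The second inequality is the Cauchy–Schwarz inequality for $\int_{a'}^ax^{-1/2}dx$. With $y=\sqrt h$ and $\eta=\sqrt{\varrho/2}$, we thus have, for all $t$,

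$$
y(t+S)\le y(t)+\eta,\qquad y(t)=e^{t/2}y(-t).
$$

Applying these two relations alternately gives

$$
\begin{aligned}
y(t)&\le\eta+y(t-S)=\eta+e^{(t-S)/2}y(S-t)\\
&\le\eta+e^{(t-S)/2}\big(\eta+y(-t)\big)=\eta\big(1+e^{(t-S)/2}\big)+e^{-S/2}y(t).
\end{aligned}
$$

Put $X=\eta\coth(S/4)$. For $0\le t\le S$, rearranging yields

$$
y(t)\le\eta\,e^{t/4}\,\frac{\cosh((S-t)/4)}{\sinh(S/4)}\le Xe^{t/4}.
$$

If $y(t)\le Xe^{t/4}$ at some $t\ge0$, then

$$
y(t+S)\le Xe^{t/4}+\eta\le Xe^{t/4}\big(1+\tanh(S/4)\big)\le Xe^{(t+S)/4}.
$$

The bound therefore holds for all $t\ge0$, and $y(-t)=e^{-t/2}y(t)$ extends it to $t<0$. Since $\coth^2z\le1+z^{-2}$, we have $X^2\le(8\varrho/S^2)(1+S^2/16)$. This proves (6).

Now suppose $h(t)\le c\,e^{t/2}$ for all $t$. The quadratic form in (9) for $h$ is then at most $c$ times the one for the square-root rule. Rescaling $\psi$ gives $\|f\|_{\rm sq}^2\le c\|f\|_h^2$. The square-root rule has $\pi(\lambda)=H$, so (10) yields

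$$
V_{\rm sq}(f)=2H\|f\|_{\rm sq}^2\le cH\big(v_h(f)+\operatorname{Var}_\pi f\big).
$$

Taking $c$ from (6) proves (7). ∎

## F Proofs of main text's Propositions 2 and 3

**Lemma 2.** *If $|s|\le\bar\omega<1/\alpha$, then*

$$
G(e^s)\ge\exp\Big(-\frac{\beta\alpha s^2}{2(1-\alpha\bar\omega)}\Big).
$$

*Proof.* We have $\alpha-\beta e^s=e^s\big(1-\alpha(1-e^{-s})\big)>0$. Let $\varphi(s)=-\beta^{-1}\log G(e^s)$. Then $\varphi(0)=0$ and

$$
\varphi'(s)=\frac{\alpha(e^s-1)}{\alpha-\beta e^s}=\frac{\alpha(1-e^{-s})}{1-\alpha(1-e^{-s})}.
$$

For $s\le0$, the first expression gives $|\varphi'(s)|\le\alpha|s|$. For $s\ge0$, the second gives $\varphi'(s)\le\alpha s/(1-\alpha\bar\omega)$. Integrating proves the claim. ∎

*Proof of Proposition 2.* By Lemma 2, condition (11) holds for $\Lambda_{\mathbf x},\Lambda_{\mathbf x'}$ with

$$
\chi(\theta,\theta')=\frac{\alpha\,\omega(\theta,\theta')^2}{2(1-\alpha\bar\omega)}.
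$$

The number of moves $K$ is a bounded stopping time, given by the same function of the path under both datasets. The stopped path therefore has log-likelihood ratio $\sum_{k<K}\ell_k$.

At stopping, $\sum_{k<K}\omega(\theta_k,\theta_{k+1})^2\le Q+\bar\omega^2$, so the charges $\chi$ sum to at most $\epsilon$. Optional stopping in Lemma 1 gives $\mathbb E\exp(\beta\sum_{k<K}\ell_k)\le e^{\beta\epsilon}$. Post-processing completes the proof. ∎

*Proof of Proposition 3.* Up to a constant factor, the move kernel is $h_\kappa(\Delta)q+\nu\delta_\theta$. We verify (11) with the constant $\chi=\epsilon/K$. Put $y=\alpha\beta S^2/8$, so that $y\le1/32$ and $\beta\chi\ge y$. There are three kinds of move.

*Proposals with $|\log u|\le S/2$.* Their contribution is nonpositive, by Lemma 2 with $\bar\omega=S/2$.

*Other proposals.* The function $\log h_\kappa$ is $\frac12$-Lipschitz on $[2\log\kappa,\infty)$. So these proposals have $\min\{\Delta_{\mathbf x},\Delta_{\mathbf x'}\}<2\log\kappa$, and hence $h_\kappa(\Delta_{\mathbf x})\le\kappa^2e^S$. As $h_\kappa$ is nondecreasing, $s=\log u$ satisfies $|s|\le S$. By Taylor's theorem, the integrand in (11) is at most

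$$
e^{-\beta s}-1+\beta(e^s-1)\le\tfrac12\alpha\beta S^2e^{\alpha S}.
$$

Their total contribution is at most $4y\kappa^2e^{(\alpha+1)S}\le4e\,\kappa^2y$.

*Null moves.* These have $u=1$ and contribute

$$
\nu(e^{-\beta\chi}-1)\le-12\kappa^2(y-y^2/2)\le-\tfrac{189}{16}\kappa^2y.
$$

Since $4e<189/16$, condition (11) holds. Lemma 1 and post-processing give the result. ∎

## G Proof of main text's Theorem 5

For $\mathbf z\in\mathbb N_0^N$, put

$$
W_{\mathbf z}=\frac1{\prod_iz_i!}\min\Big\{\prod_i(m-r_i/2)^{z_i},\ e^{\Delta_0}\prod_i(m+r_i/2)^{z_i}\Big\},
\qquad W=\sum_{\mathbf z}W_{\mathbf z}.
$$

Then $0<W\le e^{N(m+B/2)}$. Averaging (8) over the counts gives the acceptance probability

$$
a=\exp\Big(-b+\frac12\sum_ir_i\Big)W.
$$

Reversing the move changes the signs of $\Delta_0$ and of every $r_i$. This multiplies $W$ by $e^{-\Delta_0}$ and $a$ by $e^{-\Delta}$, which is the detailed balance property of Zhang et al. (2020).

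Now vary one $r_i$ over $[-B,B]$. Each $W_{\mathbf z}$ is absolutely continuous in $r_i$, and it is constant if $z_i=0$. If $z_i\ge1$, then almost everywhere

$$
\Big|\frac{\partial W_{\mathbf z}}{\partial r_i}\Big|
\le\frac{z_i}{2m-B}\,W_{\mathbf z}
\le\frac{m+B/2}{2m-B}\,W_{\mathbf z-\mathbf e_i},
$$

where $\mathbf e_i$ is the $i$th unit vector. The first inequality bounds the logarithmic derivative of each product. The second removes one factor, of size at most $m+B/2$, from each product.

Summing over $\mathbf z$ shows that $W$ is absolutely continuous and that

$$
\Big|\frac{\partial\log a}{\partial r_i}\Big|\le\frac12+\frac{m+B/2}{2m-B}=\frac1{1-NB/(2b)}.
$$

Replacing one record changes one $r_i$ by at most $2B$. Theorem 1 therefore applies with $\omega=2B/(1-NB/(2b))$, and its bound $K\alpha\omega^2/2$ is the stated $\epsilon$. ∎
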